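\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,tabularx,enumitem}
\usepackage[margin=0.89in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{F_\mu}
\newcommand{\G}{G_\mu}
\newcommand{\Ps}{\Psi_\mu}
\newcommand{\E}{\mathbb E}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\Cov}{\operatorname{Cov}}
\title{\textbf{A Note on the Cut-Locus-Corrected CLT via Second Differences}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give a short direct proof of the central limit theorem of \cite{Pal26} for local empirical Fr\'echet means on a compact Riemannian manifold, including the formula for the cut-locus-corrected Hessian. The proof in \cite{Pal26} imports the geometric estimates of \cite{HLW24} and an M-estimation theorem based on bracketing entropy. We use neither. First, adding three tangent-plane inequalities bounds the change of $\log_xy$ in $x$ by second differences in $y$ of one convex function. These telescope under integration, so the irregular part of the cut locus is negligible and the Hessian follows from Leibniz's rule. Second, one application of Morrey's inequality gives the rate and the limit law together. The only regularity required of the law is a continuous density near the cut locus.
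\end{abstract}

\section{Setting and notation for the cut locus correction}

Let $M$ be a smooth, closed, connected Riemannian manifold of dimension $m$. Denote its distance by $\rho$, its $(m-1)$-dimensional Hausdorff measure by $\sigma$, and the cut locus of $x$ by $C_x$; put $\log_x=0$ on $C_x$. For independent $\xi_1,\xi_2,\ldots$ with law $\mu$, set
\[
\F(x)=\int_M\rho^2(x,y)\,d\mu(y),\qquad
F_n(x)=\frac1n\sum_{i=1}^n\rho^2(x,\xi_i),\qquad
\G(x)=\int_M\log_xy\,d\mu(y).
\]
We fix $p\in M$ and assume throughout:
\begin{equation}\label{eq:D}
\text{on some open set $O\supset C_p$, the law $\mu$ has a continuous volume density $\psi$.}\tag{D}
\end{equation}
This is assumption (iii) of \cite[Theorem~1]{HLW24}. Our aim is to prove Proposition~1 and Corollary~1 of \cite{Pal26}. Their further hypotheses, the volume bound (iv) and the integrability condition (v) of \cite{HLW24}, were shown to be redundant in \cite{QYY26}, and we never use them.

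Recall that $\{(x,y):y\in C_x\}$ is closed and symmetric, and that $\vol(C_x)=0$. Off this set $\rho^2$ is smooth, with $\operatorname{grad}_x\frac12\rho^2(x,y)=-\log_xy$. Let $\mathcal H_p\subset C_p$ consist of the points joined to $p$ by exactly two minimizing geodesics, neither of them conjugate, and let $Q_p=C_p\setminus\mathcal H_p$. Beyond textbook geometry we need one classical fact about the cut locus of a \emph{fixed} point, which also underlies the definition of the correction in \cite{HLW24}:
\begin{equation}\label{eq:Q}
\sigma(Q_p)=0;
\end{equation}
see \cite{BL97} and \cite[Theorem~2.2 and \S2.4]{AG11}. For $m=1$ this says that $Q_p$ is empty.

For $y\in\mathcal H_p$, parametrize the two geodesics on $[0,1]$, with initial velocities $v_1,v_2\in T_pM$ and terminal velocities $w_1\ne w_2\in T_yM$. For $y\notin C_p$, let $H(p\mid y)$ be the Hessian operator of $-\frac12\rho^2(\cdot,y)$ at $p$. Define the symmetric operators
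\begin{equation}\label{eq:J}
J_\mu(p)=\int_{\mathcal H_p}\frac{(v_1-v_2)\otimes(v_1-v_2)}{|w_1-w_2|}\,\psi\,d\sigma,
\qquad
\Ps(p)=-\int_MH(p\mid y)\,d\mu(y)-J_\mu(p).
\end{equation}
Convergence of both integrals is proved below. In \cite{HLW24} the integrand of $J_\mu$ is written $\rho\,\kappa\,\tau'(0)\,\mathbf n\otimes\mathbf n\,\psi$. The following table shows that the two definitions agree; its last row comes from differentiating $u_1=u_2$ in \eqref{eq:branches} below.
\begin{center}
\small
\begin{tabularx}{\linewidth}{@{}ll>{\raggedright\arraybackslash}X@{}}
\toprule
\cite{HLW24} & This note & Meaning\\
\midrule
$\rho(p,y)\,\kappa(p\mid y)$ & $|v_1-v_2|$ & size of the jump of $\log_p$ at $y$\\
$\mathbf n(p\mid y)$ & $\pm(v_1-v_2)/|v_1-v_2|$ & direction of the jump\\
$\tau'_{y\mid p}(0)$ & $|v_1-v_2|/|w_1-w_2|$ & normal speed of the cut locus as $p$ moves along $\mathbf n$\\
\bottomrule
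\end{tabularx}
\end{center}

Identify $T_pM$ isometrically with $\mathbb R^m$ and write $x_\theta=\exp_p\theta$. Let $\Theta$ be an open ball about $0$, of radius less than the injectivity radius, so small that $C_{x_\theta}\subset O$ for $\theta\in\Theta$. Then $\mu(C_{x_\theta})=0$. Put
\begin{gather*}
u(\theta,y)=\tfrac12\rho^2(x_\theta,y),\qquad
\ell(\theta,y)=(d_\theta\exp_p)^*\log_{x_\theta}y,\\
f(\theta)=\tfrac12\F(x_\theta),\qquad f_n(\theta)=\tfrac12F_n(x_\theta),\qquad
L(\theta)=\int_M\ell(\theta,y)\,d\mu(y).
\end{gather*}
Here $u$ is Lipschitz, $\ell$ is bounded, and $\ell=-\nabla_\theta u$ when $y\notin C_{x_\theta}$. By dominated convergence, $f$ is $C^1$ with $\nabla f=-L$. Since the coordinates are normal, $D_\theta\ell(0,y)=H(p\mid y)$ for $y\notin C_p$.

\section{Linearization at stationary points by second differences}

\begin{proposition}\label{prop:stat}
Under \eqref{eq:D}, the integrals in \eqref{eq:J} converge absolutely, and $L$ is differentiable at $0$ with derivative $-\Ps(p)$. If $\nabla\F(p)=0$, then, as $\theta\to0$,
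\begin{align}
\Pi_{x_\theta,p}\G(x_\theta)&=-\Ps(p)\theta+o(|\theta|),\label{eq:lin}\\
\F(x_\theta)&=\F(p)+\langle\Ps(p)\theta,\theta\rangle+o(|\theta|^2),\label{eq:peano}
\end{align}
where $\Pi_{x,p}$ is parallel transport along the shortest geodesic from $x$ to $p$.
\end{proposition}

The difficulty lies near $Q_p$, where $H$ may be unbounded and the cut locus may branch in a complicated way. The first lemma removes it without any description of the cut locus there.

\begin{lemma}[\textbf{$\sigma$-null sets do not contribute}]\label{lem:null}
Let $Q\subset M$ be compact with $\sigma(Q)=0$, and let $\varepsilon>0$. There is an open set $U\supset Q$ such that, for all sufficiently small $\theta$,
\[
\int_U|\ell(\theta,y)-\ell(0,y)|\,d\vol(y)\le\varepsilon|\theta|.
\]
\end{lemma}

\begin{proof}
Writing $Q$ as a finite union of compact pieces, we may assume that it lies in a small open coordinate ball $V$ about a point $y_0$. We use Euclidean gradients and Lebesgue measure in $V$, and keep $\theta$ in a small closed ball about $0$.
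\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*,itemsep=3pt,topsep=3pt]
\item \textbf{Convexity.} We have $u(\theta,y)=\min_{o\in M}\{\rho^2(x_\theta,o)+\rho^2(o,y)\}$, the minimizers being the midpoints of $x_\theta$ and $y$. The midpoints of $p$ and $y_0$ form a compact set disjoint from $C_p\cup C_{y_0}$. For $(\theta,y)$ near $(0,y_0)$ we may therefore restrict $o$ to a small compact neighbourhood of that set, and the functions in braces then have uniformly bounded second derivatives in $(\theta,y)$. Hence, for a large constant $A$,
\[
\phi(\theta,y)=A(|\theta|^2+|y|^2)-u(\theta,y)
\]
is a maximum of convex functions, and so is convex.

\item \textbf{The $y$-gradient controls the $\theta$-gradient.} For $y\notin C_{x_\theta}$, the pair $(y,\nabla_y\phi)$ determines $\log_yx_\theta=-\operatorname{grad}_yu$. The geodesic with this initial velocity arrives at time $1$ at $x_\theta$, with velocity $-\log_{x_\theta}y$. So $\theta$, $\ell$ and $\nabla_\theta\phi=2A\theta+\ell$ are fixed smooth functions of $(y,\nabla_y\phi)$. Their argument stays in a compact subset of their domain, where they are Lipschitz. Thus, for $y\notin C_p\cup C_{x_\theta}$, the vectors
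\[
a=\nabla_\theta\phi(\theta,y)-\nabla_\theta\phi(0,y),\qquad
b=\nabla_y\phi(\theta,y)-\nabla_y\phi(0,y)
\]
satisfy, with a constant $\Lambda$ and $|b|_\infty=\max_i|b_i|$,
\begin{equation}\label{eq:twist}
|a|\le\Lambda|b|_\infty,\qquad|\ell(\theta,y)-\ell(0,y)|\le\Lambda|b|_\infty.
\end{equation}

\item \textbf{Three tangent planes.} For such $y$, and $y\pm z\in V$, convexity gives
\begin{align*}
\phi(0,y+z)&\ge\phi(\theta,y)-\langle\nabla_\theta\phi(\theta,y),\theta\rangle+\langle\nabla_y\phi(\theta,y),z\rangle,\\
\phi(\theta,y)&\ge\phi(0,y)+\langle\nabla_\theta\phi(0,y),\theta\rangle,\\
\phi(0,y-z)&\ge\phi(0,y)-\langle\nabla_y\phi(0,y),z\rangle.
\end{align*}
Adding them,
\[
\Delta_z(y):=\phi(0,y+z)-2\phi(0,y)+\phi(0,y-z)\ge\langle b,z\rangle-\langle a,\theta\rangle.
\]
Put $t=2\Lambda|\theta|$ and choose $z=\pm te_i$ with $\langle b,z\rangle=t|b|_\infty$. Since $\Delta_z=\Delta_{-z}\ge0$ for every $z$, \eqref{eq:twist} yields
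\begin{equation}\label{eq:key}
|\theta|\,|\ell(\theta,y)-\ell(0,y)|\le\Lambda|\theta|\,|b|_\infty\le\sum_{i=1}^m\Delta_{te_i}(y).
\end{equation}

\item \textbf{Telescoping.} Write $\Delta_{te_i}(y)=k(y+te_i)-k(y)$, where $k(y)=\phi(0,y)-\phi(0,y-te_i)$. Then $|k|\le\Lambda't$, with $\Lambda'$ the Lipschitz constant of $\phi(0,\cdot)$. When $\Delta_{te_i}$ is integrated along a segment parallel to $e_i$, everything cancels except two integrals of $k$ over intervals of length $t$. The result is at most $2\Lambda't^2$. So for every coordinate cube $S$ of side $s$ with $\overline S\subset V$, and all small $\theta$, \eqref{eq:key} gives
\[
\int_S|\ell(\theta,y)-\ell(0,y)|\,dy\le8m\Lambda^2\Lambda'\,s^{m-1}|\theta|.
\]
As $Q$ is compact and $\sigma$-null, it is covered by finitely many such open cubes with $\sum_js_j^{m-1}$ as small as we wish. Let $U$ be their union.\qedhere
\end{enumerate}
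\end{proof}

Away from $Q_p$ only calculus is needed. Let $y_0\in\mathcal H_p$. By the inverse function theorem for $(x,v)\mapsto(x,\exp_xv)$, the two geodesics from $p$ to $y_0$ continue to smooth families of nonconjugate geodesics from $x_\theta$ to $y$, for $(\theta,y)$ near $(0,y_0)$. Limits of minimizing geodesics are minimizing, so near $(0,y_0)$ every minimizing geodesic belongs to one of these families. Let $u_1,u_2$ be half their squared lengths. Then, locally,
\begin{equation}\label{eq:branches}
u=\min(u_1,u_2),\qquad y\in C_{x_\theta}\iff u_1(\theta,y)=u_2(\theta,y).
\end{equation}
At $\theta=0$ and $y\in\mathcal H_p$, first variation gives $\nabla_\theta u_i=-v_i$ and $\operatorname{grad}_yu_i=w_i$. In particular $\mathcal H_p$ is a hypersurface and is open in $C_p$. Hence $Q_p$ is compact, and $H(p\mid\cdot)$ is locally bounded off $Q_p$.

\begin{lemma}[\textbf{Leibniz's rule off $Q_p$}]\label{lem:leibniz}
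Let $\eta\ge0$ be continuous on $M$ and vanish near $Q_p$. Then $L_\eta(\theta)=\int\ell(\theta,\cdot)\,\eta\,d\mu$ is differentiable at $0$, with derivative $\int H(p\mid\cdot)\,\eta\,d\mu+J_{\eta\mu}(p)$. Here $J_{\eta\mu}$ is given by \eqref{eq:J} with $\eta\psi$ in place of $\psi$.
\end{lemma}

\begin{proof}
By a partition of unity, assume that $\eta$ is supported close to a point $y_0\notin Q_p$. If $y_0\notin C_p$, then $\ell$ is smooth near $(0,y_0)$ and we differentiate under the integral.

If $y_0\in\mathcal H_p$, put $\chi=u_1-u_2$, so that $\ell=-\nabla_\theta u_1+\mathbf 1_{\{\chi>0\}}\nabla_\theta\chi$ off $C_{x_\theta}$. Since $w_1\neq w_2$, there are coordinates $y=(s,z)\in[-\delta,\delta]\times B$ near $y_0$ with $s=\chi(0,y)$, where $B$ is a closed ball in $\mathbb R^{m-1}$. Write $d\vol=j\,ds\,dz$; on $\{s=0\}$ we have $j\,dz=d\sigma/|w_1-w_2|$. By the implicit function theorem, $\{\chi(\theta,\cdot)>0\}=\{s>\beta(\theta,z)\}$ for small $\theta$, where $\beta$ is smooth, $\beta(0,z)=0$ and $\nabla_\theta\beta(0,z)=-\nabla_\theta\chi=v_1-v_2$. Thus
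\[
L_\eta(\theta)=-\int\nabla_\theta u_1\,\eta\,d\mu+\int_B\int_{\beta(\theta,z)}^\delta\nabla_\theta\chi\;\eta\psi j\,ds\,dz.
\]
Leibniz's rule applies because $\eta\psi j$ is continuous and independent of $\theta$. Differentiating the integrands gives $\int H(p\mid\cdot)\,\eta\,d\mu$. The lower limit contributes $-\int_B(\nabla_\theta\chi\otimes\nabla_\theta\beta)\,\eta\psi j\,dz$ at $\theta=0$, $s=0$, which is $J_{\eta\mu}(p)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stat}]
The density $\psi$ is bounded near $Q_p$. By \eqref{eq:Q} and Lemma~\ref{lem:null}, for each integer $k\ge1$ there is an open set $U_k\supset Q_p$ with
\[
\int_{U_k}|\ell(\theta,y)-\ell(0,y)|\,d\mu(y)\le|\theta|/k\qquad\text{for all small }\theta.
\]
Fatou's lemma along the coordinate axes shows that $H(p\mid\cdot)$ is $\mu$-integrable on $U_1$. It is bounded off $U_1$, hence integrable on $M$.

Choose continuous functions $0\le\eta_k\uparrow\mathbf 1_{M\setminus Q_p}$ that vanish near $Q_p$ and equal $1$ off $U_k$. Let $T_k$ be the derivative of $L_{\eta_k}$ at $0$, given by Lemma~\ref{lem:leibniz}. Then
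\[
\limsup_{\theta\to0}\frac{|L(\theta)-L(0)-T_k\theta|}{|\theta|}\le\frac1k.
\]
Therefore $\|T_k-T_l\|\le1/k+1/l$, and $L$ is differentiable at $0$ with derivative $\lim_kT_k$. Apply dominated convergence to the $H$-term of $T_k$, and monotone convergence to the nonnegative quadratic forms $J_{\eta_k\mu}(p)$. This shows that $J_\mu(p)$ converges absolutely and that $\lim_kT_k=-\Ps(p)$.

If $\nabla\F(p)=0$, then $L(0)=0$, so $L(\theta)=-\Ps(p)\theta+o(|\theta|)$. This gives \eqref{eq:lin}, because $L(\theta)=(d_\theta\exp_p)^*\G(x_\theta)$ and $\Pi_{x_\theta,p}\circ((d_\theta\exp_p)^*)^{-1}\to I$. Integrating $\nabla f=-L$ from $0$ to $\theta$ gives \eqref{eq:peano}.
\end{proof}

\section{A direct proof of the CLT for local and global empirical Fr\'echet means}

From now on $\nabla\F(p)=0$, that is, $\E\log_p\xi_1=0$. Put $Z_n=n^{-1/2}\sum_{i=1}^n\log_p\xi_i$ and
\[
R_n(h)=n\bigl[(f_n-f)(h/\sqrt n)-(f_n-f)(0)\bigr]+\langle Z_n,h\rangle,\qquad h\in\sqrt n\,\Theta.
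\]
Fix an even integer $q>m$; constants $C$ depend only on $m$ and $q$. We use two standard inequalities. Morrey's inequality \cite[\S4.5.3]{EG92} states that a Lipschitz function $R$ on the ball $\{|z|\le|h|\}\subset\mathbb R^m$ satisfies
\begin{equation}\label{eq:morrey}
|R(h)-R(0)|^q\le C|h|^{q-m}\int_{|z|\le|h|}|\nabla R(z)|^q\,dz.
\end{equation}
Next, bounded i.i.d.\ random vectors $X_i$ in $\mathbb R^m$ satisfy
\begin{equation}\label{eq:moment}
\E\Bigl|n^{-1/2}\sum_{i=1}^n(X_i-\E X_i)\Bigr|^q\le C\,\E|X_1|^q.
\end{equation}
To see this, expand the $q$th power of each coordinate of the sum. Terms in which some index occurs exactly once have mean zero, and H\"older's inequality bounds each of the remaining $O(n^{q/2})$ terms.

\begin{lemma}[\textbf{Uniform remainder bound}]\label{lem:remainder}
There are random variables $W_n=o_P(1)$ such that $|R_n(h)|\le W_n(1+|h|)^2$ for all $h\in\sqrt n\,\Theta$.
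\end{lemma}

\begin{proof}
For every sample, $R_n$ is Lipschitz and $R_n(0)=0$. Since $\vol(C_{\xi_i})=0$, for almost every $z$ we have
\[
\nabla R_n(z)=-n^{-1/2}\sum_{i=1}^n(X_i-\E X_i),\qquad X_i=\ell(z/\sqrt n,\xi_i)-\ell(0,\xi_i).
\]
The moments $\E|X_1|^q$ are bounded uniformly in $z$ and $n$. For fixed $z$ they tend to $0$, because $\mu(C_p)=0$. By \eqref{eq:moment}, Fubini's theorem and dominated convergence,
\[
I_n:=\int_{\sqrt n\,\Theta}\frac{|\nabla R_n(z)|^q}{(1+|z|)^{q+m}}\,dz\qquad\text{satisfies}\qquad\E I_n\to0.
\]
By \eqref{eq:morrey}, $|R_n(h)|^q\le C|h|^{q-m}(1+|h|)^{q+m}I_n\le CI_n(1+|h|)^{2q}$. Take $W_n=(CI_n)^{1/q}$.
\end{proof}

\begin{theorem}[\textbf{Cut-locus-corrected CLT}]\label{thm:clt}
Assume \eqref{eq:D}, that $\nabla\F(p)=0$, and that $\Ps(p)$ is positive definite. Let $K$ be a compact neighbourhood of $p$ on which $p$ is the only minimizer of $\F$; every sufficiently small ball $\overline B_r(p)$ has this property. Let $\hat p_n$ be a measurable minimizer of $F_n$ over $K$. Then, almost surely, $\hat p_n\to p$, and for large $n$ the point $\hat p_n$ is interior to $K$ and so a local minimizer of $F_n$. Moreover,
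\[
\sqrt n\,\log_p\hat p_n=\Ps(p)^{-1}Z_n+o_P(1)\xrightarrow{\mathcal D}
N_m\!\left(0,\Ps(p)^{-1}\Cov(\log_p\xi_1)\Ps(p)^{-\mathsf T}\right).
\]
\end{theorem}

Taking $K=\overline B_r(p)$ gives \cite[Corollary~1]{Pal26}. If $p$ is the unique global mean, taking $K=M$ gives \cite[Theorem~2]{HLW24}.

\begin{proof}
Small balls qualify by \eqref{eq:peano}. Write $\Psi=\Ps(p)$, and let $\lambda>0$ be its least eigenvalue.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*,itemsep=3pt,topsep=3pt]
\item \textbf{Consistency.} Almost surely, $F_n\to\F$ on a countable dense subset of $M$. These functions have a common Lipschitz constant, so the convergence is uniform. Every limit point of $(\hat p_n)$ then minimizes $\F$ on $K$, and hence equals $p$. This proves the almost sure assertions.

\item \textbf{Completing the square.} Put $\hat h_n=\sqrt n\log_p\hat p_n$ and $h_n^*=\Psi^{-1}Z_n=O_P(1)$. By \eqref{eq:peano} and the definition of $R_n$, for $h\in\sqrt n\,\Theta$,
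\[
n\bigl[f_n(h/\sqrt n)-f_n(0)\bigr]
=\tfrac12\langle\Psi(h-h_n^*),h-h_n^*\rangle-\tfrac12\langle\Psi h_n^*,h_n^*\rangle
+\omega(h/\sqrt n)|h|^2+R_n(h),
\]
where $\omega$ is deterministic and $\omega(\theta)\to0=\omega(0)$ as $\theta\to0$. We have $\hat p_n\to p$ and $h_n^*/\sqrt n\to0$ in probability. So, with probability tending to one, the identity applies at both $\hat h_n$ and $h_n^*$, and its left side is no larger at $\hat h_n$ than at $h_n^*$. On that event Lemma~\ref{lem:remainder} gives
\[
\tfrac\lambda2|\hat h_n-h_n^*|^2\le o_P(1)\bigl(1+|\hat h_n|^2+|h_n^*|^2\bigr)
\le o_P(1)\bigl(1+|\hat h_n-h_n^*|^2\bigr),
\]
where the last step uses $h_n^*=O_P(1)$. Absorbing the last square into the left side yields $\hat h_n-h_n^*=o_P(1)$. The classical CLT for $Z_n$ finishes the proof.\qedhere
\end{enumerate}
\end{proof}

\noindent\emph{Scope.} What is offered here is the proof, not the statements. In \cite{Pal26} the linearization rests on the geometric argument of \cite[pp.~1231--1237]{HLW24}, which follows the base point as it crosses the cut locus of each observation. The limit law there rests on \cite[Theorem~5.23]{vdV98}, and through it on bracketing bounds and a separate rate theorem. Inequality \eqref{eq:key} and Leibniz's rule replace the first input; Lemma~\ref{lem:remainder} replaces the second. The closest further result is \cite[Proposition~1]{QYY26}, which proves the derivative formula under \eqref{eq:D} alone, with an equivalent expression for $J_\mu$. It also gives $C^1$ regularity near $p$, which the CLT does not need. Its proof occupies Section~4 and Appendix~A of that paper; our comparison is with its statements and outline, not with the details of that proof.

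Several ingredients are borrowed. The two-branch description \eqref{eq:branches}, and the origin of $J_\mu$ in the motion of the interface, come from \cite{BL97,HLW24}. Parts (a) and (b) of the proof of Lemma~\ref{lem:null} are forms of the semiconcavity and twist properties familiar in optimal transport \cite[Chapter~10]{Vil09}. Semiconcavity in the base point was applied to Fr\'echet means in \cite{LH25,Nak26}, in the latter to construct brackets. Sobolev embedding is an established way to bound random fields in likelihood theory; see \cite[Remark~2.2]{Yos21}. The final comparison of two quadratic expansions is classical \cite{Pol85,vdV98}. The step we have not seen elsewhere is \eqref{eq:key}, which uses convexity in both variables to trade a displacement of the base point for displacements of the observation.

\section{An exact check of the corrected Hessian on $\mathbb{RP}^2$}

The sign and normalization in \eqref{eq:J} can be tested on $\mathbb{RP}^2=S^2/\{\pm1\}$. The cut locus of $[p]$ is the closed geodesic $\{[y]:y\perp p\}$, of length $\pi$, and $Q_{[p]}$ is empty. On the cut locus $v_1=-v_2=\frac\pi2y$ and $|w_1-w_2|=\pi$. Hence
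\[
J_\mu([p])=\pi\int_{C_{[p]}}yy^{\mathsf T}\psi\,d\sigma,
\]
which is the formula tested numerically in \cite[Section~4]{Pal26}. For the uniform law, $\psi=1/(2\pi)$ and $J_\mu=\frac\pi4I$. At distance $r$ the operator $-H$ has eigenvalues $1$ and $r\cot r$, so
\[
-\int H\,d\mu=\frac12\int_0^{\pi/2}(1+r\cot r)\sin r\,dr\;I=\frac\pi4I.
\]
Thus $\Ps=0$, as it must be, since $\F$ is then constant.

\end{document}
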